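# The exact calibration range of group screening via the F statistic under independent sub-Gaussian designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Group screening tests exponentially many groups of covariates against one response, so its false positives are decided by the far tail of the F statistic. We determine how far into this tail the F distribution remains correct when neither the response nor the covariates are normal. The group size is a fraction $a\in(0,1)$ of the sample size $n$. An inactive group is an invertible linear transformation of independent sub-Gaussian variables, and we condition on the response. Let $\varepsilon_n\to0$ be the sum of fourth powers of the centered, unit-length response. With $r$ groups and a target of $m$ false positives, F calibration has vanishing relative error when $\varepsilon_n\log(r/m)\to0$. For a response with bounded kurtosis this is the whole range $\log(r/m)=o(n)$, compared with the classical $o(n^{1/3})$ in fixed dimension. The range cannot be extended if the average excess kurtosis of the underlying variables and the excess kurtosis of the response stay away from zero. Both conclusions follow from an explicit asymptotic formula for the ratio of the true tail to the F tail. Under bounded kurtosis, the formula holds down to probabilities $e^{-cn}$ for some $c>0$.

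**KEYWORDS** False positives; Feature screening; Multiple correlation; Precise large deviations; Ultrahigh dimension

## 1. Introduction

Feature screening reduces an ultrahigh dimensional regression by running many marginal tests (Fan and Lv 2008). Song and Xie (2019) proposed Group Screening, which applies an F-test to each of $r$ known groups of covariates. Their group sizes are proportional to $n$, and $r$ may be as large as $\exp(n^{1-2\kappa})$ with $0<\kappa<1/2$. The threshold is meant to admit about $m$ false positives. It is justified by their Lemma 1, a normal approximation with absolute error $O(n^{-1/2})$. When $r/m$ is exponentially large, this error is far greater than the level $m/r$. Controlling the number of false positives then requires a small *relative* error in the far tail.

The robustness of the F-test has mostly been studied at fixed levels. Box and Watson (1962) found that the effect of non-normality is governed by a product of two kurtosis measures, one for the response and one for the design. For a proportional number of regressors, central limit theorems were obtained by Calhoun (2011), Anatolyev (2012) and Zheng et al. (2014), and by Pan and Zhou (2011) for Hotelling's statistic. Xia et al. (2026) bounded the Kolmogorov distance between the null law of the F statistic and the F distribution. These results control absolute error.

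Relative error is understood in fixed dimension. Fan, Hall, and Yao (2007) showed that normal or Student calibration supports $\exp\{o(n^{1/3})\}$ simultaneous tests, and Liu and Shao (2013) obtained the same range for Hotelling's statistic. For non-Gaussian random matrices of growing dimension, Guionnet and Husson (2020) and Cook, Ducatez, and Guionnet (2023) proved large deviation principles for the largest eigenvalue, which describe the logarithm of a tail probability. We know of no far-tail relative error theorem for the F statistic with a proportional number of regressors when both design and response are non-normal.

The question arises in the genome-wide association studies that motivated Group Screening. Genotypes take three values, and traits are often binary or heavy tailed. One might expect large groups to make the far tail less reliable. For designs generated by independent sub-Gaussian variables, we show that they remove the $n^{1/3}$ barrier. We also locate the point at which F calibration fails, and compute the factor by which it miscounts the false positives there.

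Section 2 specifies the procedure. Section 3 states the tail formula and the matching lower bound. Section 4 gives genotype examples, and Sec. 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Group screening with the F quantile

Let $\mathbf Y\in\mathbb R^n$ be a nonconstant response, and put

$$y=\frac{\mathbf Y-\bar Y\mathbf 1}{|\mathbf Y-\bar Y\mathbf 1|},$$

where $|\cdot|$ is the Euclidean norm. For a group with $n\times q$ covariate matrix $\mathbf X$, let $R^2$ be the squared length of the projection of $y$ on the span of $\mathbf 1$ and the columns of $\mathbf X$. Then

$$F=\frac{R^2/q}{(1-R^2)/(n-q-1)},$$

with $F=\infty$ if $R^2=1$. Let $\Psi_n(x)$ be the upper tail of the Beta$(q/2,(n-q-1)/2)$ distribution, which is the normal theory null law of $R^2$. We study the following procedure.

1. Fix a target $m$ and set $\alpha=m/r$.
2. Compute $R^2$ for every group.
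3. Retain the groups with $\Psi_n(R^2)<\alpha$, that is, those whose F statistic exceeds the upper $\alpha$ quantile of $F_{q,n-q-1}$.

This differs from the procedure of Song and Xie (2019) only in using the F quantile instead of its normal approximation. The change is needed even for normal data. If $q/n\to a$, a Taylor expansion of the log density of the F distribution shows that their standardized score has null density

$$\Phi'(v)\exp\left\{\frac{\sqrt2(1+a)}{3\sqrt{a(1-a)}}\frac{v^3}{\sqrt n}+o(1)\right\},\qquad 0\le v=O(n^{1/6}).$$

Thus the normal threshold is already too low when $\log(r/m)$ has order $n^{1/3}$.

We call a group inactive if it is independent of $\mathbf Y$. All groups share one observed response, so we condition on it. Let $p_n(\alpha)$ be the conditional probability that an inactive group is retained. If $r_0$ inactive groups have the same law, the conditional expected number of false positives is $r_0\,p_n(m/r)$, whatever the dependence between groups. The ratio $p_n(\alpha)/\alpha$ therefore compares the actual and nominal counts.

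## 3. Calibration property and its limit

Define

$$\varepsilon_n=\sum_{i=1}^n y_i^4,\qquad g_1=\sqrt n\sum_{i=1}^n y_i^3,\qquad g_2=n\varepsilon_n-3 .$$

Here $g_1$ and $g_2$ are the sample skewness and excess kurtosis of the response. Note that $\varepsilon_n\ge1/n$ and $g_1^2\le n\varepsilon_n$. We use two conditions.

**(A1)** $a_n=q/n\to a\in(0,1)$, and an inactive group has the form $\mathbf X=\mathbf 1\boldsymbol\mu^T+\mathbf Z\Omega$ with $\Omega$ invertible. The entries of $\mathbf Z$ are independent, and identically distributed within each column. They have mean zero and variance one, and $E\exp(Z_{ik}^2/K^2)\le2$ for a constant $K$.

**(A2)** $\varepsilon_n\to0$, or equivalently $\max_i|y_i|\to0$.

The column laws may be discrete and may depend on $n$. Let $\gamma_{1k}$ and $\gamma_{2k}$ be the skewness and excess kurtosis of column $k$ of $\mathbf Z$, and set

$$\Gamma_1=\frac1q\sum_{k=1}^q\gamma_{1k}^2,\qquad \Gamma_2=\frac1q\sum_{k=1}^q\gamma_{2k}.$$

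**Theorem 1.** *(Tail Formula) There is $c_0=c_0(a,K)\in(0,1-a)$ with the following property. Assume (A1) and (A2), and let $\Delta=\Delta_n\in[0,c_0]$ satisfy $n\Delta^2\varepsilon_n=O(1)$. Then*

$$\frac{P(R^2>a_n+\Delta)}{\Psi_n(a_n+\Delta)}=\exp\{\Lambda_n(\Delta)+o(1)\},\qquad \Lambda_n(\Delta)=\frac{\Gamma_2\,g_2}{8a_n}\Delta^2+\frac{5\,\Gamma_1\,g_1^2}{24a_n^2}\Delta^3 .$$

When $g_2$ is bounded, $\Delta$ may be a small positive constant. Both probabilities are then exponentially small in $n$, yet non-normality changes their ratio only by a bounded factor. The product $\Gamma_2g_2$ is a far-tail counterpart of the correction of Box and Watson (1962).

For $L_n\ge\log4$, we say that *calibration holds up to $L_n$* if

$$\sup_{e^{-L_n}\le\alpha\le1/4}\left|\frac{p_n(\alpha)}{\alpha}-1\right|\to0 .$$

**Theorem 2.** *(Exact Calibration Range) Assume (A1) and (A2).*

*(i) If $L_n\varepsilon_n\to0$, calibration holds up to $L_n$.*

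*(ii) Suppose that $\liminf|\Gamma_2|>0$, and that either $L_n=o(n)$ or $\liminf|g_2|>0$. If calibration holds up to $L_n$, then $L_n\varepsilon_n\to0$.*

The error at the boundary is explicit. Define

$$J(\Delta)=\frac a2\log\frac a{a+\Delta}+\frac{1-a}2\log\frac{1-a}{1-a-\Delta}.$$

**Corollary 1.** *Assume (A1) and (A2), and let $\alpha=e^{-L_n}$.*

*(i) If $L_n=o(n)$ and $L_n\varepsilon_n\to\tau\in(0,\infty)$, then $p_n(\alpha)/\alpha=\exp\{(1-a)\Gamma_2\tau/2+o(1)\}$.*

*(ii) If $g_2=O(1)$ and $L_n/n\to J(\Delta)$ for a fixed $\Delta\in(0,c_0)$, then $p_n(\alpha)/\alpha=\exp\{\Lambda_n(\Delta)+o(1)\}$.*

Condition (C1) of Song and Xie (2019) asks for more than four moments. Under (A1), we can identify the moment that their number of groups requires.

**Corollary 2.** *Assume (A1) with $\liminf|\Gamma_2|>0$. Let $Y_1,Y_2,\ldots$ be iid with finite positive variance, and let $0<\kappa<1/2$. Calibration holds up to $n^{1-2\kappa}$ for almost every response sequence if and only if*

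$$E|Y_1|^{4/(1+2\kappa)}<\infty .$$

## 4. Application examples

Let each inactive group consist of independent Binomial$(2,f)$ genotypes, with $f$ fixed. Then (A1) holds, and

$$\Gamma_1=\frac{(1-2f)^2}{2f(1-f)},\qquad \Gamma_2=\frac{1-6f(1-f)}{2f(1-f)} .$$

### 4.1. A quantitative trait

Suppose that the trait has a $t$ distribution with $\nu>2$ degrees of freedom and that $\Gamma_2\ne0$. By Corollary 2, calibration holds up to $n^{1-2\kappa}$ almost surely exactly when $\nu>4/(1+2\kappa)$. Four degrees of freedom suffice for every $\kappa\in(0,1/2)$. Three suffice only for $\kappa>1/6$.

### 4.2. A rare binary trait

Suppose that there are $n_1$ cases, with $n_1\to\infty$ and $n_1=o(n)$. Then $\varepsilon_n\sim1/n_1$. If $\Gamma_2\neq0$, the calibration range is exactly $\log(r/m)=o(n_1)$, however many controls are available.

For instance, take $f=0.05$, $a=1/2$ and $\log(r/m)\sim n_1$. By Corollary 1(i), the expected number of false positives exceeds its nominal value by the limiting factor $\exp(143/76)\approx6.6$.

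### 4.3. A balanced binary trait

Here $g_1=0$ and $g_2=-2$. Take $f=0.4$, so that $\Gamma_2=-11/12$. Calibration holds exactly in the range $\log(r/m)=o(n)$. When $\log(r/m)\sim nJ(\Delta)$ with $0<\Delta<c_0$, the limiting inflation factor is $\exp\{11\Delta^2/(48a)\}$.

This example also shows that Theorem 1 needs an upper limit on $\Delta$. With probability $(0.48\times0.36)^{n/2}\ge e^{-0.88n}$, the first genotype column equals the case indicator, and then $R^2=1$. If $\log(r/m)=\ell n$ with $\ell>0.88$, the inflation factor is therefore at least $e^{(\ell-0.88)n}$. No finite threshold for $F$ avoids this.

## 5. Discussion

Two features explain why large groups are so well calibrated. An unusually large $R^2$ is produced by many columns together, and no single column has to move into its own far tail. Also, $R^2$ does not change when a column changes sign, so the first skewness correction cancels. This cancellation is familiar for quadratic forms in fixed dimension (Fang, Liu, and Shao 2023). In the range of Theorem 1, each column contributes an error of order at most $1/n$, and these errors add up to $\Lambda_n$.

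Condition (A1) allows any nonsingular covariance within a group, but only through linear mixing. It does not cover general linkage disequilibrium between discrete genotypes, or allele frequencies that tend to zero. The results are asymptotic and conditional on the response, and we have not determined the largest admissible $c_0$. The transition from the range $n^{1/3}$ to the range $n$ as the group size grows is left open.

## Appendix: Proofs

We reveal one column at a time, as in Girko's method of perpendiculars for random determinants (see Nguyen and Vu 2014). We tilt each conditional law, as Grama and Haeusler (2000) did for martingales. The main work is to expand one step to order $1/n$ and to follow the skewness and kurtosis of the residual under the tilt.

### A.1. Preliminaries

Constants depend only on $a$ and $K$ unless stated otherwise, and $n$ is large. We may take $K\ge2$, so that a standard normal variable $N$ also satisfies the bound in (A1). We write $O_*(t)$ for a random variable whose $L^p$ norm is at most $C_pt$ for every finite $p$.

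Let $z$ have independent standardized entries satisfying the bound in (A1). We use the standard sub-Gaussian bound and the Hanson–Wright inequality (Rudelson and Vershynin 2013) in the following form. There are $s_0\in(0,1/8)$ and $c_1>0$ such that

$$E e^{32s_0(v^Tz)^2}\le2,\qquad z^THz-\operatorname{tr}H=O_*(\|H\|_F),\qquad P(|Qz|^2<d/2)\le2e^{-c_1n}. \tag{1}$$

Here $|v|\le1$, $H$ is symmetric, and $Q$ is an orthogonal projection of rank $d\ge(1-a)n/2$.

We also use the cumulant expansion (see Lytova and Pastur 2009). If $z_i$ has cumulants $(k_2,k_3,k_4)=(1,\gamma_1,\gamma_2)$, then for $1\le p\le3$,

$$E[z_i\phi(z_i)]=\sum_{l=1}^p\frac{k_{l+1}}{l!}E\phi^{(l)}(z_i)+O\Big(E\Big[(1+|z_i|)^{p+2}\sup_{|v|\le|z_i|}|\phi^{(p+1)}(v)|\Big]\Big). \tag{2}$$

The identity is exact for polynomials of degree at most $p$, and the remainder follows from Taylor's theorem at zero.

A *state* is a pair $(u,Q)$. Here $u\perp\mathbf 1$ is a unit vector, and $Q$ is an orthogonal projection of rank $d\ge(1-a)n/2$ with $Qu=Q\mathbf 1=0$. The vector $u$ is the direction of the current regression residual, and $H=Q+uu^T$ projects on the current residual space. Put

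$$A=\sum_iu_i^3,\qquad B=\sum_iu_i^4,\qquad e=(Q_{ii}-d/n)_{i\le n}.$$

We repeatedly use the bounds

$$n^{-1}\le B\le1,\qquad |A|\le\sum_i|u_i|^3\le B^{1/2},\qquad\max_i|u_i|\le B^{1/4},\qquad|e|\le\sqrt n .$$

For a new column $z$ of $\mathbf Z$, define

$$U=u^Tz,\qquad V=Qz,\qquad W=|V|^2,\qquad G=\{W\ge d/2\}.$$

On $G$, put $\xi=\log(1+U^2/W)$. Adding $z$ to the regression multiplies the residual sum of squares by $e^{-\xi}$. The new residual direction and projection are

$$u'=\frac{u-(U/W)V}{\sqrt{1+U^2/W}},\qquad H'=H-\frac{Hzz^TH}{U^2+W}. \tag{3}$$

### A.2. One column

Let $M(s)=E[e^{sd\xi}1_G]$. Let $M^0(s)$ be the same quantity for standard normal $z$, which depends on the state only through $d$. Define

$$\mu(s)=(1-2s)^{-1/2},\qquad b=\frac{2s}{1-2s},\qquad D(s)=\frac{\gamma_2}8b^2\Big(B-\frac3n\Big)+\frac{5\gamma_1^2}{24}b^3A^2 .$$

**Lemma 1.** *Fix $s_1\ge1$. Uniformly over states and complex $s$ with $|s|\le s_1$ and $\operatorname{Re}s\le s_0$, with constants that may depend on $s_1$,*

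$$M(s)=\mu(s)+O(|s|^2B+n^{-1}),\qquad M^0(s)=\mu(s)+O(n^{-1}), \tag{4}$$

$$M(s)=M^0(s)+\mu(s)D(s)+O\big(|s|^2B^{5/4}+n^{-1}B^{1/2}(1+|e|)\big). \tag{5}$$

*Proof.* Let $f$ be smooth, with $|f^{(l)}(v)|\le C_l(1+|v|)^{C_l}e^{s_0v^2}$ for each $l$. Replacing $z_i$ by a number of smaller modulus changes $U$ by at most $2|z_i|$. By (1), the suprema of derivatives of $f$ that occur in (2) are therefore bounded in $L^2$. We first derive three expansions.

*Functions of $U$.* Put $U_t=\sqrt t\,U+\sqrt{1-t}\,N$, with $N$ independent of $z$. Apply Gaussian integration by parts to $N$, and (2) with $p=3$ to each $z_i$. Since $\sum|u_i|^5\le B^{5/4}$,

$$\frac d{dt}Ef(U_t)=\frac{\gamma_1}4t^{1/2}A\,Ef^{(3)}(U_t)+\frac{\gamma_2}{12}tB\,Ef^{(4)}(U_t)+O(B^{5/4}). \tag{6}$$

Integration gives $Ef(U_t)=Ef(N)+O(B^{1/2})$. Using this bound for $f^{(3)}$ in (6) gives

$$Ef(U_t)=Ef(N)+\frac{\gamma_1}6t^{3/2}A\,Ef^{(3)}(N)+O(B).$$

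Apply these two estimates to $f^{(4)}$ and $f^{(3)}$, respectively, and integrate (6) again. For even $f$ we have $Ef^{(3)}(N)=0$, so

$$Ef(U)=Ef(N)+\frac{\gamma_2B}{24}Ef^{(4)}(N)+\frac{\gamma_1^2A^2}{72}Ef^{(6)}(N)+O(B^{5/4}). \tag{7}$$

The remainder involves only derivatives of $f$ of order at least three.

*One factor of $\bar W=W-d$.* Write $W=\sum z_iV_i$, and apply (2) with $p=3$ to $V_if(U)$. Its $l$th derivative in $z_i$ is

$$lQ_{ii}u_i^{l-1}f^{(l-1)}(U)+V_iu_i^lf^{(l)}(U).$$

Since $u\perp V$, the terms with $l=1$ sum to $d\,Ef(U)$. For $l=2,3$ we have $\sum u_i^lV_i=O_*(B^{1/2})$. The remainders sum to $O(\sum|u_i|^3)$. Moreover,

$$\sum_iQ_{ii}u_i=e^Tu,\qquad\sum_iQ_{ii}u_i^2=d/n+O(B^{1/2}|e|).$$

For even $f$, $Ef'(U)=O(B^{1/2})$, and hence

$$E[\bar Wf(U)]=\frac{\gamma_2d}{2n}Ef''(N)+O\big(B^{1/2}(1+|e|)\big). \tag{8}$$

*Two factors of $\bar W$.* Apply (2) with $p=3$ to $\phi_if(U)$, where $\phi_i=V_i\bar W$. The derivatives of $\phi_i$ in $z_i$ are

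$$\phi_i'=Q_{ii}\bar W+2V_i^2,\qquad\phi_i''=6Q_{ii}V_i,\qquad\phi_i'''=6Q_{ii}^2 .$$

The terms with $l=1$ sum to $E[(d\bar W+2W)f(U)]$. Those with $l=2$ sum to $O(\sqrt n(1+|e|))$, because

$$\sum_i\phi_i''=O_*(\sqrt n),\qquad\sum_iu_i\phi_i'=O_*\big(\sqrt n(1+|e|)\big),\qquad\sum_iu_i^2\phi_i=O_*(\sqrt n).$$

The terms with $l=3$ in which $f$ is not differentiated sum to $\gamma_2\sum Q_{ii}^2\,Ef(U)$. Every other term, including the remainder, is $O(|u_i|+\sqrt n\,u_i^2)$, and these sum to $O(\sqrt n)$. Since $\sum Q_{ii}^2=d^2/n+|e|^2$, subtracting $d\,E[\bar Wf(U)]$ gives

$$E[\bar W^2f(U)]=\Big(2d+\frac{\gamma_2d^2}n\Big)Ef(N)+O\big(nB^{1/2}(1+|e|)\big). \tag{9}$$

*Expansion of $M$.* Put $w=\bar W/d=O_*(n^{-1/2})$. On $G$ we have $w\ge-1/2$ and

$$e^{sd\xi}=\exp\Big\{s\int_0^{U^2/(1+w)}\frac{dv}{1+v/d}\Big\}.$$

Each partial derivative of the right side in $(w,1/d)$ is bounded by $C(1+|U|)^Ce^{2s_0U^2}$. Taylor's theorem and (1) yield

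$$M(s)=E\big[f_0(U)+wf_1(U)+w^2f_2(U)+d^{-1}f_3(U)\big]+O(n^{-3/2}),$$

where

$$f_0(v)=e^{sv^2},\qquad f_1=-sv^2f_0,\qquad f_2=(sv^2+\tfrac12s^2v^4)f_0,\qquad f_3=-\tfrac12sv^4f_0 .$$

For normal $z$, $U$ and $W$ are independent, so

$$M^0(s)=\mu(s)+d^{-1}E[2f_2(N)+f_3(N)]+O(n^{-3/2}).$$

In general we apply (7), (8) and (9) to $f_0$, $f_1$ and $f_2$, and use $Ef_3(U)=Ef_3(N)+O(|s|B^{1/2})$. The Gaussian integrals are

$$Ef_0^{(4)}(N)=3b^2\mu,\qquad Ef_0^{(6)}(N)=15b^3\mu,$$

$$Ef_1''(N)=-(b+\tfrac32b^2)\mu,\qquad Ef_2(N)=(\tfrac12b+\tfrac38b^2)\mu .$$

The terms with $\gamma_2$ from (8) and (9) add up to $-3\gamma_2b^2\mu/(8n)$. Derivatives of $f_0$ of order at least three carry a factor $s^2$, and $f_1,f_2,f_3$ carry a factor $s$. Therefore

$$M=M^0+\mu D+O\big(|s|^2B^{5/4}+|s|n^{-1}B^{1/2}(1+|e|)+n^{-3/2}\big).$$

This gives (5). It also gives (4), because $|D|\le C|s|^2B$, $|e|\le\sqrt n$ and $2|s|\sqrt{B/n}\le|s|^2B+1/n$. ∎

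For real $s\in[0,s_0]$, let $\tilde E$ denote expectation when the law of $z$ is reweighted by $e^{sd\xi}1_G/M(s)$. We have $1/2\le M(s)\le2$, and this density is bounded in $L^2$. Thus $O_*$ bounds remain valid under $\tilde E$.

Primes refer to the update (3). Put $\bar e=(H_{ii}-\operatorname{tr}H/n)_{i\le n}$, so that $|e-\bar e|\le1$.

**Lemma 2.** *Let $\lambda=1/\{d(1-2s)\}$. Under $\tilde E$ we have $B'-B=O_*(B^{3/4}/n)$ and $A'-A=O_*(B^{1/2}/n)$, and*

$$\tilde E(B'-B)=-2\lambda(B-3/n)+O(n^{-1}B^{5/4}+n^{-2}B^{1/2}|e|), \tag{10}$$

$$\tilde E(A'-A)=-\tfrac32\lambda A+O(n^{-1}B+n^{-2}|e|). \tag{11}$$

*Moreover, for some $c_2>0$ and all $0\le t\le c_2n$,*

$$\tilde Ee^{tB'}\le e^{(1+C/n)tB},\qquad\tilde E(1+|\bar e'|^2)\le(1+C/n)(1+|\bar e|^2). \tag{12}$$

*Proof.* Put $T_l=\sum u_i^lV_i$, so that $T_2=O_*(B^{1/2})$ and $T_3=O_*(B^{3/4})$. On $G$, $U/W=U/d+O_*(n^{-3/2})$. By (1),

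$$\sum_iu_i^2V_i^2=d/n+O_*\big(B^{1/2}(1+|e|)\big),\qquad\sum_iu_iV_i^2=O_*(1+|e|).$$

Also $\sum u_i^2V_i^2=O_*(1)$, $\sum u_iV_i^3=O_*(\sqrt n)$, and $\sum|V_i|^l=O_*(n)$ for $l=3,4$. Expanding the fourth and third powers in (3) gives

$$B'-B=-\frac{2U^2}d\Big(B-\frac3n\Big)-\frac{4UT_3}d+O_*(n^{-1}B^{5/4}+n^{-2}B^{1/2}|e|),$$

$$A'-A=-\frac{3U^2}{2d}A-\frac{3UT_2}d+O_*(n^{-1}B+n^{-2}|e|).$$

The two $O_*$ bounds follow.

Next, $e^{sd\xi}1_G-e^{sU^2}$ has $L^2$ norm $O(n^{-1/2})$. Hence (6) gives $\tilde EU^2=(1-2s)^{-1}+O(B^{1/2})$. If $v\perp u$, then (2) with $p=1$ gives

$$E[(v^Tz)Ue^{sU^2}]=O\Big(\sum_i|v_i|u_i^2\Big)=O(|v|B^{1/2}).$$

Each $T_l$ has the form $v^Tz$ with $v\perp u$. Thus $\tilde E[UT_3]=O(B^{5/4})$ and $\tilde E[UT_2]=O(B)$, which proves (10) and (11).

For the exponential bound, we claim that on $G$,

$$(B'-B)_+\le C(U^2+T_3^2)/n .$$

If $U^2\ge W$, this follows from $B'\le1\le 2U^2/d$. Otherwise expand the right side of $B'\le\sum(u_i-UV_i/W)^4$. The linear term is $-4UT_3/W$, and the terms of higher degree are at most $CU^2/W$. This proves the claim.

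By (1), $\tilde Ee^{2t(B'-B)_+}\le C$ when $t\le c_2n$ and $c_2$ is small. By (10), $\tilde E(B'-B)\le CB/n$. The inequality $e^v\le1+v+v^2e^{v_+}$ and Cauchy–Schwarz now give

$$\tilde Ee^{t(B'-B)}\le1+CtB/n+Ct^2B^{3/2}/n^2\le e^{C'tB/n}.$$

Finally, (3) and $\bar e\perp\mathbf 1$ imply

$$|\bar e'|^2\le|\bar e|^2-\frac{2\sum_i\bar e_i(Hz)_i^2}{U^2+W}+\frac{\sum_i(Hz)_i^4}{(U^2+W)^2}.$$

By (1), $\sum\bar e_i(Hz)_i^2=|\bar e|^2+O_*(|\bar e|)$, and the leading term is nonnegative. On $G$ the last fraction is $O_*(1/n)$. Hence $\tilde E|\bar e'|^2\le|\bar e|^2+C(1+|\bar e|)/n$, which completes (12). ∎

### A.3. All columns

Write $\varepsilon=\varepsilon_n$ and $x=a_n+\Delta$, and define

$$\sigma=-\log(1-x),\qquad h=\frac{n\Delta}{2x},\qquad d_k=n-k-1,\qquad s_k=\frac h{d_k}.$$

Take $c_0\le(1-a)/2$ so small that $s_k\le s_0/2$ for $k\le q$. Note that $s_k\le C\Delta$.

Start from $u_1=y$ and $H_1=I-\mathbf 1\mathbf 1^T/n$. Add the columns of $\mathbf Z$ in order, stopping if an event $G$ fails. A subscript $k$ refers to the state just before column $k$ and to the step that adds this column. The rank of $Q_k$ is $d_k$. The matrices $(\mathbf 1,\mathbf X)$ and $(\mathbf 1,\mathbf Z)$ have the same column span. Thus, on $\mathcal G=\bigcap_{k\le q}G_k$,

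$$-\log(1-R^2)=S_q,\qquad\text{where } S_k=\xi_1+\cdots+\xi_k .$$

By (1), $P(\mathcal G^c)\le2qe^{-c_1n}$.

Let $\tilde P$ be the law under which, given the earlier columns, column $k$ is reweighted by $e^{h\xi_k}1_{G_k}/M_k(s_k)$. From now on, $\tilde E$ is expectation under $\tilde P$. Put

$$\lambda_k=\frac1{d_k-2h},\qquad\rho_k=\frac{d_k-2h}{n-2h}.$$

**Lemma 3.** *There is $c_3>0$ such that, uniformly in $k\le q$,*

$$\tilde Ee^{tB_k}\le e^{Ct\varepsilon}\quad(0\le t\le c_3n),\qquad\tilde E|e_k|^2\le C. \tag{13}$$

*Under $\tilde P$ we have $B_k=O_*(\varepsilon)$, and*

$$\tilde E\Big|B_k-\frac3n-\frac{\rho_k^2g_2}n\Big|+\tilde E\Big|A_k^2-\frac{\rho_k^3g_1^2}n\Big|\le C\varepsilon^{5/4}. \tag{14}$$

*Proof.* Iterating (12), with $B_1=\varepsilon$ and $\bar e_1=0$, gives (13). The choice $t=c_3/\varepsilon\le c_3n$ shows that $B_k=O_*(\varepsilon)$.

By Lemma 2, $B_{k+1}-3/n$ equals $(1-2\lambda_k)(B_k-3/n)$ plus two terms. The first is a martingale difference with $L^2$ norm $O(\varepsilon^{3/4}/n)$. The second has $L^1$ norm $O(\varepsilon^{5/4}/n)$. The multipliers are deterministic and lie in $(0,1)$, so the accumulated error in $L^1$ is

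$$O(\varepsilon^{3/4}n^{-1/2}+\varepsilon^{5/4})=O(\varepsilon^{5/4}).$$

The same argument applies to $A_k$ with multipliers $1-3\lambda_k/2$. It gives an accumulated $L^2$ error $O(\varepsilon^{1/2}n^{-1/2}+\varepsilon)=O(\varepsilon)$.

For $p=2$ and $p=3/2$, we have $\prod_{j<k}(1-p\lambda_j)=\rho_k^p\{1+O(1/n)\}$. The initial values are $B_1-3/n=g_2/n$ and $A_1=g_1/\sqrt n=O(\varepsilon^{1/2})$. This proves (14). ∎

### A.4. Proof of Theorem 1

Since $|\Lambda_n(\Delta)|\le Cn\Delta^2\varepsilon$, the sequence $\Lambda_n(\Delta)$ is bounded. It suffices to treat subsequences along which $\Delta$ converges, $\Lambda_n(\Delta)\to\Lambda$, and $\theta=h/\sqrt n$ converges in $[0,\infty]$. Define

$$\Pi_k=\prod_{j\le k}\frac{M_j(s_j)}{M_j^0(s_j)},\qquad\Xi=\sqrt n(S_q-\sigma),\qquad C_n=e^{-h\sigma}\prod_{k\le q}M_k^0(s_k).$$

The change of measure gives

$$P(R^2>x,\ \mathcal G)=C_n\,\tilde E\big[\Pi_qe^{-\theta\Xi}1_{\{\Xi>0\}}\big]. \tag{15}$$

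The factor $C_n$ does not depend on the laws of the columns.

*Step 1: the weight $\Pi_q$.* By (4), $|\log\Pi_k|\le C+C\Delta^2\sum_{j\le q}B_j$. For sufficiently small $c_0(a,K)$, Jensen's inequality and (13) give

$$\tilde E\Pi_k^2\le C\max_j\tilde Ee^{Cn\Delta^2B_j}\le Ce^{C'n\Delta^2\varepsilon}=O(1). \tag{16}$$

From here through Step 4, constants may also depend on the bound for $n\Delta^2\varepsilon$. In particular, $s_k^2=O(1/(n\varepsilon))$. By (4), (5) and Lemma 3,

$$\tilde E\Big|\log\Pi_q-\sum_kD_k(s_k)\Big|=O(\varepsilon^{1/4}).$$

The value of $b$ at step $k$ is $b_k=2h/(d_k-2h)$. It satisfies

$$b_k\rho_k=\frac{2h}{n-2h}=\frac\Delta{a_n}\qquad\text{for every }k .$$

By (14), up to an $L^1$ error $O(n\Delta^2\varepsilon^{5/4})=o(1)$, the sum $\sum_kD_k(s_k)$ therefore equals

$$\sum_{k=1}^q\left\{\frac{\gamma_{2k}g_2}{8n}\Big(\frac\Delta{a_n}\Big)^2+\frac{5\gamma_{1k}^2g_1^2}{24n}\Big(\frac\Delta{a_n}\Big)^3\right\}=\Lambda_n(\Delta).$$

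Together with the uniform integrability from (16), this proves

$$\tilde E|\Pi_q-e^\Lambda|\to0 . \tag{17}$$

*Step 2: a central limit theorem under $\tilde P$.* Consider the disc with center $s_k$ and radius $s_0/(2\sqrt{n\varepsilon})$. The function $M_k$ is analytic there, and (4) gives $M_k-\mu=O((1+B_k/\varepsilon)/n)$. By Cauchy's estimates and Lemma 3,

$$(M_k-\mu)'(s_k)=O_*(\sqrt{\varepsilon/n}),\qquad(M_k-\mu)''(s_k)=O_*(\varepsilon).$$

The conditional mean and variance of $d_k\xi_k$ are the first two derivatives of $\log M_k$ at $s_k$. Thus $\xi_k$ has conditional mean $\lambda_k+O_*(\varepsilon^{1/2}n^{-3/2})$ and conditional variance $2\lambda_k^2+O_*(\varepsilon n^{-2})$. Its conditional fourth moment is $O(n^{-4})$. Also,

$$\sum_k\lambda_k=\log\frac{n-2h}{n-2h-q}+O(1/n)=\sigma+O(1/n),$$

and $2n\sum\lambda_k^2$ converges to a number $v_0>0$ that does not depend on the column laws. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $\Xi\Rightarrow N(0,v_0)$. With (17), for every fixed real $t$,

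$$\tilde E[\Pi_qe^{it\Xi}]\to e^{\Lambda-v_0t^2/2}. \tag{18}$$

*Step 3: an integrable bound.* Fix $\omega_0>0$ and let $|t|\le\omega_0\theta$. Constants in this step may depend on $\omega_0$. Put

$$\chi_k=\tilde E[\Pi_ke^{it\sqrt nS_k}],\qquad\omega_k=t\sqrt n/d_k,$$

so that $\chi_0=1$ and $|\omega_k|\le\omega_0s_k$. Conditioning on the first $k-1$ columns gives

$$\chi_k=\tilde E\left[\Pi_{k-1}e^{it\sqrt nS_{k-1}}\frac{M_k(s_k+i\omega_k)}{M_k^0(s_k)}\right].$$

By (4), the fraction equals $\mu(s_k+i\omega_k)/\mu(s_k)+O_*(1/n)$. The first term is deterministic, with modulus at most $(1+4\omega_k^2)^{-1/4}\le e^{-ct^2/n}$. By (16) and Cauchy–Schwarz,

$$|\chi_k|\le e^{-ct^2/n}|\chi_{k-1}|+C/n .$$

Since $q/n\to a>0$ and $t^2/n$ is bounded, iteration yields

$$\big|\tilde E[\Pi_qe^{it\Xi}]\big|\le\frac C{1+t^2},\qquad|t|\le\omega_0\theta . \tag{19}$$

*Step 4: inversion.* Let $\varphi$ be the $N(0,v_0)$ density. We claim that

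$$\tilde E\big[\Pi_qe^{-\theta\Xi}1_{\{\Xi>0\}}\big]=\{e^\Lambda+o(1)\}\int_0^\infty e^{-\theta v}\varphi(v)\,dv. \tag{20}$$

If $\theta$ is bounded, this follows from (17) and the weak convergence of $\Xi$.

Suppose that $\theta\to\infty$. Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. By (18), (19) and dominated convergence,

$$\theta\,\tilde E[\Pi_q\psi(\theta\Xi)]=\frac1{2\pi}\int\hat\psi(t/\theta)\,\tilde E[\Pi_qe^{it\Xi}]\,dt\to e^\Lambda\varphi(0)\int\psi .$$

For each $\eta>0$ there are two such functions satisfying $\psi_-(v)\le e^{-v}1_{\{v>0\}}\le\psi_+(v)$ and $\int(\psi_+-\psi_-)\le\eta$ (Graham and Vaaler 1981). Since $\Pi_q\ge0$, the left side of (20) is asymptotic to $e^\Lambda\varphi(0)/\theta$. So is the right side, which proves (20).

*Step 5: comparison with normal columns.* We have $M_k^0(s_k)\ge1-2e^{-c_1n}$ and $h\sigma\le Cn\Delta$, where $C$ depends only on $a$. The integral in (20) is at least $cn^{-1/2}$. Hence (15) is at least $cn^{-1/2}e^{-Cn\Delta}$. If $Cc_0\le c_1/2$, then $P(\mathcal G^c)$ is negligible in comparison, and

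$$P(R^2>x)=\{e^\Lambda+o(1)\}\,C_n\int_0^\infty e^{-\theta v}\varphi(v)\,dv .$$

The same formula applies to standard normal columns. For them $\Lambda=0$ and, by rotation invariance, the left side equals $\Psi_n(x)$. Dividing the two formulas proves the theorem. ∎

### A.5. Proofs of Theorem 2 and the corollaries

Laplace's method for the beta density gives $\Psi_n(a_n)\to1/2$ and

$$-\log\Psi_n(a_n+\Delta)\sim nJ(\Delta)\qquad\text{if }0\le\Delta\le c_0\text{ and }n\Delta^2\to\infty. \tag{21}$$

Here $J(\Delta)\asymp\Delta^2$ on $[0,c_0]$, and $J(\Delta)\sim\Delta^2/\{4a(1-a)\}$ as $\Delta\to0$.

*Proof of Theorem 2.* (i) Take any sequence $\alpha_n\in[e^{-L_n},1/4]$, and define $\Delta$ by $\Psi_n(a_n+\Delta)=\alpha_n$. Since $\varepsilon_n\ge1/n$, we have $L_n=o(n)$. By the facts above, eventually $0\le\Delta\le c_0$, and $n\Delta^2=O(L_n)$. Therefore $|\Lambda_n(\Delta)|\le Cn\Delta^2\varepsilon_n\to0$. Theorem 1 gives $p_n(\alpha_n)/\alpha_n\to1$.

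(ii) Suppose that $L_n\varepsilon_n\ge c>0$ along a subsequence. If $L_n=o(n)$, then $n\varepsilon_n\to\infty$ along it. Thus, under either hypothesis, $|g_2|\ge c'n\varepsilon_n$ eventually, for some $c'>0$.

Take $\Delta=t/\sqrt{n\varepsilon_n}\le t$, with $t\in(0,c_0)$ fixed. Since $g_1^2\le n\varepsilon_n$,

$$|\Lambda_n(\Delta)|\ge c''t^2-Ct^3,$$

which is positive for small $t$. By (21), the level $\alpha_n=\Psi_n(a_n+\Delta)$ tends to zero, and $-\log\alpha_n\le Ct^2/\varepsilon_n\le L_n$ for small $t$. By Theorem 1, $p_n(\alpha_n)/\alpha_n$ stays away from one along the subsequence. ∎

*Proof of Corollary 1.* Define $\Delta_n$ by $\Psi_n(a_n+\Delta_n)=e^{-L_n}$. In case (i), $L_n\to\infty$, and (21) gives $\Delta_n\to0$ and $n\Delta_n^2\sim4a(1-a)L_n$. The cubic term of $\Lambda_n(\Delta_n)$ tends to zero, and the quadratic term is $(1-a)\Gamma_2\tau/2+o(1)$. In case (ii), (21) gives $\Delta_n\to\Delta$. Theorem 1 applies in both cases. ∎

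*Proof of Corollary 2.* Finite variance implies $\max_{i\le n}|Y_i|=o(\sqrt n)$ almost surely, so (A2) holds. By Theorem 2, calibration up to $n^{1-2\kappa}$ is equivalent to $n^{1-2\kappa}\varepsilon_n\to0$. The sample mean and variance converge, so almost surely this is equivalent to

$$n^{-(1+2\kappa)}\sum_{i\le n}Y_i^4\to0 .$$

By the Marcinkiewicz–Zygmund strong law with exponent $1/(1+2\kappa)<1$, this holds almost surely if and only if $E|Y_1|^{4/(1+2\kappa)}<\infty$. ∎
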